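# Thompson Sampling with Adaptive Weights: Why the Square Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly adaptive Thompson sampling (DATS; Dimakopoulou, Ren and Zhou, 2021) selects arms using a doubly robust estimator whose terms are weighted by the square root of the propensity score $\pi$. These weights were designed for offline inference, and DATS protects them with a propensity floor and arm elimination. We ask what the weights accomplish on their own. We remove both safeguards, use weights $\pi^\alpha$ with $\alpha\in[0,1)$, and sample with the standard error implied by the propensities. On every Gaussian instance with a unique best arm, the expected regret is $T^{1/2+o(1)}$ if $\alpha=1/2$, and $T^{1-o(1)}$ for *every other* $\alpha$, however close to $1/2$. For the square root we prove a worst-case bound of $O(K\sqrt{T\log T})$ with $K$ arms, which needs only finite reward variance and no knowledge of the horizon. This is smaller by a factor of $K$ than the bound published for DATS. A lower bound matches it, up to logarithmic factors, in both $K$ and $T$.

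## 1 Introduction

In a stochastic multi-armed bandit (MAB), a decision maker repeatedly pulls one of $K$ arms with unknown means and tries to earn nearly as much as the best arm would. Over $T$ rounds, the best achievable regret has order $\log T$ on a fixed instance (Lai and Robbins, 1985) and order $\sqrt{KT}$ in the worst case (Audibert and Bubeck, 2009). Thompson sampling (TS; Thompson, 1933) attains the first rate and, up to a logarithmic factor, the second (Agrawal and Goyal, 2017).

TS relies on sample averages, which are biased when data are collected adaptively (Nie et al., 2018). One line of work keeps these averages and studies their limiting law, or modifies TS to make it normal (Han, 2026; Yan and Zhong, 2026). A second replaces them by weighted averages of doubly robust scores (Luedtke and van der Laan, 2016; Hadad et al., 2021; Zhan et al., 2021). There, weighting by the square root of the propensity is one of several ways to obtain a central limit theorem.

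Dimakopoulou et al. (2021) proposed letting this weighted estimator make the decisions. For their algorithm, DATS, they give a regret bound of $O(K^2\sqrt{T\log T})$ for bounded rewards and a known horizon. In their experiments it also performs much better than its unweighted counterpart. Their analysis does not explain this difference, because it rests on a floor under the propensities of all surviving arms. With such a floor, all powers of the propensity agree up to bounded factors. The doubly robust TS of Kim et al. (2021) for linear payoffs also avoids small propensities, by resampling.

We therefore ask: *when a weighted doubly robust estimator generates its own propensities, with no floor and no elimination, which weights keep the regret small?*

### 1.1 Our Contributions

We answer this question for the weights $\pi^\alpha$, $0\le\alpha<1$, in three parts.

First, the square root needs no safeguards. Theorem 1 bounds its regret by $O(K\sqrt{T\log T})$ at every horizon, assuming only finite variance. The standard error must be computed from the propensities: with the empirical standard error of DATS, regret can be linear for every $\alpha$ (Proposition 1).

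Second, this bound is tight up to logarithms, even on easy instances. Theorem 2 shows that on Gaussian instances with fixed gaps, *each* suboptimal arm costs at least $\sqrt T/(\log T)^8$.

Third, no other power works. Theorem 3 shows that for $\alpha\neq1/2$ the regret is at least $T/\mathrm{polylog}(T)$ on every Gaussian instance with a unique best arm. No constant inflation of the sampling variance prevents this.

Importance weighting without a floor is known to work in algorithms of other kinds, such as Tsallis-INF (Zimmert and Seldin, 2021). The closest is Gaussian follow-the-perturbed-leader, for which Li and Tewari (2018) prove regret $O(\sqrt{KT\log K}\log T)$. That algorithm uses one-signed estimates of bounded losses and a common perturbation scale. In TS each arm is perturbed by its own standard error, which depends on its past propensities. This feedback is the subject of our results.

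## 2 Problem Formulation

The rewards $r_t(a)$ are independent across rounds $t\ge0$ and arms $a\in\{1,\dots,K\}$, where $K\ge2$. Those of arm $a$ are identically distributed, with mean $\mu_a\in[0,1]$ and variance at most $\sigma^2$. The instance is *Gaussian* if $r_t(a)\sim\mathcal N(\mu_a,\sigma^2)$ with $\sigma>0$. Arm 1 has the largest mean, and $\Delta_a=\mu_1-\mu_a$.

Each arm is pulled once in an initial round 0. In round $t\ge1$ the decision maker pulls $a_t$ and observes $r_t=r_t(a_t)$. Let $\mathcal F_t$ be the history of rounds $0,\dots,t-1$. The propensity scores are $\pi_{t,a}=\mathbb P(a_t=a\mid\mathcal F_t)$, with $\pi_{0,a}=1$. The expected regret is
$$R_T=\mathbb E\sum_{t=1}^T\sum_a\pi_{t,a}\Delta_a .$$
We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. Recall that $\bar\Phi(x)\le\frac12e^{-x^2/2}$ for $x\ge0$.

### 2.1 Baseline Algorithms: TS and DATS

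Given estimates $\hat\mu_{t,a}$, standard errors $\hat\sigma_{t,a}$ and a constant $\kappa>0$, Gaussian TS pulls the arm with the largest draw
$$\theta_{t,a}=\hat\mu_{t,a}+\kappa\hat\sigma_{t,a}G_{t,a},\qquad G_{t,a}\ \text{independent }\mathcal N(0,1).\tag{1}$$
Ordinary TS uses sample averages. DATS uses the doubly robust scores
$$\hat\Gamma_{0,a}=r_0(a),\qquad \hat\Gamma_{t,a}=m_{t,a}+\frac{\mathbf 1\{a_t=a\}}{\pi_{t,a}}(r_t-m_{t,a})\quad(t\ge1).$$
We allow any $\mathcal F_t$-measurable baseline $m_{t,a}\in[0,1]$. Examples are the running average projected onto $[0,1]$, and $m_{t,a}=0$, which gives inverse propensity weighting. Set
$$W_{t,a}=\sum_{s=0}^{t-1}\pi_{s,a}^\alpha,\qquad \hat\mu_{t,a}=\frac1{W_{t,a}}\sum_{s=0}^{t-1}\pi_{s,a}^\alpha\hat\Gamma_{s,a}.\tag{2}$$
Apart from the projection and our inclusion of round 0, DATS uses (2) with $\alpha=1/2$ and the empirical variance
$$\hat\sigma^2_{t,a}=W_{t,a}^{-2}\sum_{s=0}^{t-1}\pi_{s,a}^{2\alpha}\big[(\hat\Gamma_{s,a}-\hat\mu_{t,a})^2+1\big].\tag{3}$$
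It then discards arms whose chance of beating some rival is below $1/T$, and mixes in uniform exploration over the rest. The choice $\alpha=0$ is the unweighted doubly robust estimator. We exclude $\alpha=1$, where the division by $\pi_{t,a}$ cancels altogether.

## 3 Power-Weighted Thompson Sampling

### 3.1 Motivation

Without a floor, (3) is unsuitable. It can shrink while an arm is not being pulled, because the arm's scores then stop varying. Supplementary Section A.5 proves the following.

**Proposition 1.** *Let $\alpha\in[0,1)$ and $\kappa>0$, and take the running average as baseline. There is a two-arm instance with rewards in $[0,1]$ on which the algorithm (1)–(3) has $R_T\ge cT$ for some $c>0$ and all $T$.*

The conditional variance of $\pi_{s,a}^\alpha\hat\Gamma_{s,a}$ has order $\pi_{s,a}^{2\alpha-1}$, whether or not the arm ends up being pulled. This calculation underlies the weights of Luedtke and van der Laan (2016) and Hadad et al. (2021). We use it directly and set
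$$V_{t,a}=\sum_{s=0}^{t-1}\pi_{s,a}^{2\alpha-1},\qquad \hat\sigma_{t,a}^2=\frac{V_{t,a}}{W_{t,a}^2}.\tag{4}$$

Formula (4) suggests why $1/2$ is special. Suppose that an unlikely pull has left the best arm with a very low estimate, and hence a tiny propensity.

- If $\alpha>1/2$, then $V_{t,1}$ almost stops growing, and the arm is not tried again.
- If $\alpha<1/2$, then $V_{t,1}$ explodes, and the arm's draws become uninformative.
- If $\alpha=1/2$, then $V_{t,1}=t$ regardless of what has happened.

### 3.2 Algorithm

> **Algorithm 1: TS($\alpha$).** Input: $\alpha\in[0,1)$ and $\kappa>0$.
>
> Pull each arm once. For $t=1,2,\dots$:
> 1. Compute $\hat\mu_{t,a}$ from (2) and $\hat\sigma_{t,a}$ from (4) for every arm.
> 2. Let $\pi_{t,a}$ be the probability that $a$ has the largest draw in (1).
> 3. Pull $a_t\sim\pi_t$, observe $r_t$, and form $\hat\Gamma_{t,a}$ for every arm.

All propensities are positive. They are one-dimensional integrals, which we assume are computed exactly.

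For the analysis, put $v=1+\sigma^2$ and
$$d_{t,a}=\pi_{t,a}^\alpha(\hat\Gamma_{t,a}-\mu_a),\qquad M_{t,a}=\sum_{s=0}^{t-1}d_{s,a}.$$
Then $\hat\mu_{t,a}=\mu_a+M_{t,a}/W_{t,a}$, the process $M_{t,a}$ is an $(\mathcal F_t)$-martingale, and
$$\mathbb E[d_{t,a}^2\mid\mathcal F_t]\le v\pi_{t,a}^{2\alpha-1},\qquad |d_{t,a}|\le1\ \text{ if $a$ is not pulled in round $t$}.\tag{5}$$

## 4 Finite-Time Regret Guarantees

We first prove the upper bound, deferring two martingale lemmas to the supplemental material. We then state the lower bounds.

**Theorem 1.** *For every $\kappa>0$ there is $C=C(\sigma,\kappa)$ such that TS($1/2$) satisfies $R_T\le CK\sqrt{T\log T}$ on every instance and for all $T\ge2$.*

In this section $\alpha=1/2$, and $C$ denotes constants depending only on $\sigma$ and $\kappa$. The draws are
$$\theta_{t,a}=\mu_a+\frac{M_{t,a}+\kappa\sqrt t\,G_{t,a}}{W_{t,a}}.$$
We use the familiar idea that TS is optimistic with constant probability (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). The difficulty is that (5) controls only second moments, so the best arm may be underestimated for a long time. We show that during such periods the other well-estimated arms keep the regret from deteriorating quickly.

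For $j\ge0$, let $n_j=2^j$ and call $I_j=\{n_j,\dots,n_{j+1}-1\}$ epoch $j$. Define
$$N_{j,a}=\sum_{t\in I_j}\pi_{t,a},\qquad S_{j,a}=\max_{t\le n_{j+1}}|M_{t,a}|,\qquad B_{j,a}=S_{j,a}+\kappa\sqrt{(j+1)n_{j+1}},$$
$$B_j=\sum_aB_{j,a},\qquad D_j=\min_a\Big(\Delta_a+\frac{B_{j,a}}{W_{n_j,a}}\Big).$$
The sequence $B_j$ is increasing, and Doob's inequality gives $\mathbb ES_{j,a}^2\le8vn_j$. Call epoch $j$ *bad* if $M_{t,1}^2>16vn_j$ for some $t\in I_j$.

**Lemma 1.** *On every sample path and for every $j\ge0$,*
$$\sum_aN_{j,a}(\Delta_a-D_j)_+\le CB_j,\tag{6}$$
$$D_{j+1}\le \mathbf 1\{j\text{ is bad}\}\,D_j+CB_{j+1}/n_{j+1}.\tag{7}$$

*Proof.* Fix the realized history. Call a noise vector $G\in\mathbb R^K$ *typical* if $\|G\|_\infty\le\sqrt{j+1}$. The other vectors have Gaussian measure at most $\varepsilon_j:=K/\sqrt{n_j}$, and $\varepsilon_j\le B_j/(\kappa n_j)$. For typical noise and $t\in I_j$ we have $|\theta_{t,a}-\mu_a|\le B_{j,a}/W_{t,a}$.

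For $u\ge0$, let $\pi_{t,a}(u)$ be the Gaussian measure of the typical vectors for which $a$ has the largest draw in round $t$ and that draw is at least $\mu_1-u$. Put $x_a(u)=\sum_{t\in I_j}\pi_{t,a}(u)\le N_{j,a}$.

If $x_a(u)>0$, let $t$ be the last round of $I_j$ with $\pi_{t,a}(u)>0$. Then $\Delta_a-u\le B_{j,a}/W_{t,a}$, while $x_a(u)\le1+\sum_{1\le s<t}\pi_{s,a}\le W_{t,a}$. Hence
$$x_a(u)(\Delta_a-u)_+\le B_{j,a}.\tag{8}$$
Under typical noise, the arm attaining the minimum in $D_j$ draws at least $\mu_1-D_j$. Thus $\sum_a(N_{j,a}-x_a(D_j))\le n_j\varepsilon_j$. Together with (8) and $\Delta_a\le1$, this proves (6).

Since $N_{j,a}\le W_{n_{j+1},a}$, the definition of $D_{j+1}$ gives, for any numbers $0\le x_a\le N_{j,a}$,
$$D_{j+1}\sum_ax_a\le\sum_ax_a\Delta_a+B_{j+1}.\tag{9}$$
Taking $x_a=N_{j,a}$ and using (6), we get
$$D_{j+1}\le\min(1,D_j)+CB_{j+1}/n_{j+1}.\tag{10}$$
This proves (7) for bad epochs. Let $q=\bar\Phi(4\sqrt v/\kappa)$. If $\varepsilon_j>q/2$, then $1\le CB_j/n_j$, and (10) again proves (7).

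In the remaining case, epoch $j$ is not bad and $\varepsilon_j\le q/2$. In each of its rounds, $\theta_{t,1}\ge\mu_1$ with probability at least $q$, so $\sum_ax_a(0)\ge qn_j/2$. Applying (8) and (9) to $x_a(0)$ gives $D_{j+1}\le4B_{j+1}/(qn_j)$. ∎

Fix an epoch $J$. For $0\le j\le J$, let $E_j$ be the event that all epochs $i$ with $j<i<J$ are bad. Since $D_0\le B_0$, iterating (7) yields $D_J\le C_*(D'+D'')$, where $C_*=C_*(\sigma,\kappa)$ and
$$D'=\sum_{j=0}^J\frac{B_j-S_{j,1}}{n_j}\mathbf 1_{E_j},\qquad D''=\sum_{j=0}^J\frac{S_{j,1}}{n_j}\mathbf 1_{E_j}.$$
Set $Y_j=n_{j+1}+M_{n_{j+1},1}^2$. The next two lemmas are proved in Sections A.1 and A.2. The first says that long runs of bad epochs are unlikely. The second uses the fact that two arms cannot have large increments in the same round $t\ge1$.

**Lemma 2.** *For $0\le j\le J$, $\ \mathbb P(E_j\mid\mathcal F_{n_{j+1}})\le(Y_j/n_J)^{3/4}$.*

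**Lemma 3.** *For $a\ne1$ and $j\ge0$, $\ \mathbb E[S_{j,a}Y_j]\le Cn_j^{3/2}$.*

Each $S_{j,a}$ is $\mathcal F_{n_{j+1}}$-measurable. Moreover $Y_j^{3/4}\le n_j^{-1/4}Y_j$ and $\mathbb EY_j\le Cn_j$. The two lemmas therefore give
$$\mathbb ED'\le CK\sqrt{J+1}\sum_{j=0}^Jn_j^{1/4}n_J^{-3/4}\le CK\sqrt{(J+1)/n_J}.\tag{11}$$
For $D''$ we claim the tail bound
$$\mathbb P(D''>u)\le\frac{C}{u\sqrt{n_J}},\qquad u>0.\tag{12}$$
Split the sum at $H=\sqrt{n_J}/u$. The part with $n_j>H$ has $L^2$ norm at most $C\sum_{n_j>H}n_j^{-1/2}\le CH^{-1/2}$. It therefore exceeds $u/2$ with probability at most $C/(u^2H)$.

Let $Z$ be the part with $n_j\le H$. Since $S_{j,1}^{1/2}Y_j^{3/4}\le n_{j+1}+S_{j,1}^2$, Lemma 2 gives
$$\mathbb E\sqrt Z\le n_J^{-3/4}\sum_{n_j\le H}n_j^{-1/2}\,\mathbb E\big[S_{j,1}^{1/2}Y_j^{3/4}\big]\le C\sqrt H\,n_J^{-3/4}.$$
Thus $\mathbb P(Z>u/2)\le C\sqrt{H/u}\,n_J^{-3/4}$. Both probability bounds equal $C/(u\sqrt{n_J})$, which proves (12).

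Finally, every arm satisfies
$$\Delta_a\le2(\Delta_a-D_J)_++2C_*D'+\Delta_a\mathbf 1\{C_*D''>\Delta_a/2\}.$$
Multiply by $N_{J,a}$, sum over $a$, and use (6), (11) and (12). Since $\sum_aN_{J,a}=n_J$,
$$\mathbb E\sum_aN_{J,a}\Delta_a\le C\,\mathbb EB_J+Cn_J\,\mathbb ED'+CK\sqrt{n_J}\le CK\sqrt{(J+1)n_J}.$$
Summing over $J\le\log_2T$ proves Theorem 1. ∎

The rate $\sqrt T$ persists when the gaps are large. A pull at propensity about $1/(T\log T)$ moves $M_{t,a}$ by about $\sqrt{T\log T}$, and it takes about that many further pulls to undo the error. Section A.3 shows that such a pull occurs with probability at least $1/\mathrm{polylog}(T)$.

**Theorem 2.** *For all $\delta,\sigma,\kappa>0$ there is $T_0$ with the following property. Let $T\ge T_0$ and $2\le K\le T^{1/100}$. On every Gaussian instance with $\min_{a\ne1}\Delta_a\ge\delta$, TS($1/2$) satisfies*
$$\Delta_a\,\mathbb E\sum_{t=1}^T\pi_{t,a}\ge\frac{\sqrt T}{(\log T)^8}\qquad\text{for each }a\ne1.$$
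*In particular, $R_T\ge(K-1)\sqrt T/(\log T)^8$.*

The other powers are treated in Section A.4.

**Theorem 3.** *Let $\alpha\in[0,1)\setminus\{1/2\}$ and $\kappa>0$, and fix a Gaussian instance with a unique best arm. There is $C<\infty$ such that TS($\alpha$) satisfies $R_T\ge T/(\log T)^C$ for all large $T$.*

Together, the three theorems determine the regret exponent for the whole family.

**Corollary 1.** *For every $\kappa>0$ and every Gaussian instance with a unique best arm, TS($\alpha$) satisfies*
$$\lim_{T\to\infty}\frac{\log R_T}{\log T}=\begin{cases}1/2,&\alpha=1/2,\\ 1,&\alpha\in[0,1)\setminus\{1/2\}.\end{cases}$$

## 5 Conclusion

Square-root weights were introduced to obtain a central limit theorem. We have shown that regret singles them out as well. Within the family TS($\alpha$), they alone give regret polynomially smaller than $T$, and they do so without a floor, elimination or bounded rewards. They do not retain the logarithmic regret of ordinary TS on fixed instances, nor its $\sqrt K$ dependence.

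Our lower bounds concern expected regret at large horizons for algorithms without safeguards. They do not conflict with the experiments of Dimakopoulou et al. (2021), and we report no experiments of our own. The exact powers of $\log T$ remain open.

## 6 Societal Impact

In a clinical trial or web experiment, regret is borne by the participants. The failures exhibited here come from uncommon events with large costs, which a small simulation study can miss. This should be kept in mind before a propensity floor is removed from a deployed algorithm.

# Supplemental Material

## A Supplementary Proofs

### A.1 Proof of Lemma 2

Condition on $\mathcal F_{n_{j+1}}$ throughout, and choose $k\ge j+1$ with $n_k\le Y_j<n_{k+1}$. If $k\ge J$, the claim is trivial, so assume $k<J$.

For $i\ge k$, let $\tau_i$ be the first $t\in I_i$ with $M_{t,1}^2>16vn_i$, or the last round of $I_i$ if there is none. Put
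$$U_i=M_{\tau_i,1}^2\,\mathbf 1\{\text{epochs }k,\dots,i\text{ are bad}\},$$
which is $\mathcal F_{\tau_i}$-measurable. Since $\tau_{i+1}-\tau_i\le3n_i$, optional stopping gives
$$\mathbb E[U_{i+1}\mid\mathcal F_{\tau_i}]\le(M_{\tau_i,1}^2+3vn_i)\,\mathbf 1\{k,\dots,i\text{ are bad}\}\le\tfrac{19}{16}U_i\le2^{1/4}U_i.$$
Also $\mathbb EU_k\le Y_j+vn_{k+1}\le4vn_k$. On $E_j$ we have $U_{J-1}>16vn_{J-1}$. By Markov's inequality, the probability of $E_j$ is at most
$$\frac{2^{(J-1-k)/4}\cdot4vn_k}{16vn_{J-1}}\le2^{-3(J-k)/4}\le(Y_j/n_J)^{3/4}.\qquad∎$$

### A.2 Proof of Lemma 3

Write $n=n_{j+1}$, $d=d_{t,a}$ and $e=d_{t,1}$. For $t\ge1$, at least one of the two arms is not pulled, so $d^2e^2\le d^2+e^2$ by (5). For $t=0$, $d$ and $e$ are independent. In both cases $\mathbb E[d^2e^2\mid\mathcal F_t]\le C$. By Cauchy–Schwarz, the conditional means of $|de|$, $d^2|e|$ and $|d|e^2$ are also bounded.

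Expand $(M_{t,a}+d)^2(M_{t,1}+e)^2$. Since $d$ and $e$ have conditional mean zero,
$$\mathbb E[M_{t+1,a}^2M_{t+1,1}^2\mid\mathcal F_t]\le M_{t,a}^2M_{t,1}^2+C(1+M_{t,a}^2+M_{t,1}^2).$$
Hence $\mathbb E[M_{\tau,a}^2M_{\tau,1}^2]\le Cn^2$ for every stopping time $\tau\le n$.

Let $\tau$ be the first time that $|M_{t,a}|>u$, capped at $n$. Then
$$\mathbb E[\mathbf 1\{S_{j,a}>u\}Y_j]\le u^{-2}\,\mathbb E\big[M_{\tau,a}^2\big((1+v)n+M_{\tau,1}^2\big)\big]\le Cn^2/u^2.$$
The left side is also at most $\mathbb EY_j\le Cn$. Integrating the smaller of the two bounds over $u>0$ gives $Cn^{3/2}$. ∎

### A.3 Proof of Theorem 2

Fix $a\ne1$. Constants and $o(1)$ terms depend only on $\delta,\sigma,\kappa$, and $T$ is large. Set
$$C_0=\frac{1+6\kappa}\delta,\quad C_1=100C_0^2,\quad A=\big\lceil(4C_0/\kappa)^2\big\rceil,\quad n=\Big\lfloor\frac T{A+1}\Big\rfloor,\quad\ell=\log n.$$
For $b\ne1$, define
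$$X_{t,b}=\Delta_bW_{t,b}-M_{t,b},\qquad z_{t,b}=\frac{X_{t,b}}{\kappa\sqrt t}.$$
Then $\mathbb P(\theta_{t,b}>\mu_1\mid\mathcal F_t)=\bar\Phi(z_{t,b})$ and $X_{t+1,b}-X_{t,b}=\sqrt{\pi_{t,b}}\,(\mu_1-\hat\Gamma_{t,b})$. Write $z_t=z_{t,a}$. If $a$ is not pulled in a round $t\ge n$, then
$$|X_{t+1,a}-X_{t,a}|\le\sqrt{\pi_{t,a}},\qquad|z_{t+1}-z_t|\le\frac{|z_t|}n+\frac{\sqrt{\pi_{t,a}}}{\kappa\sqrt n}.\tag{13}$$

Let $\psi(z)=n\bar\Phi(z)$ and $y_t=\psi(z_t)$. By Mills' ratio, uniformly over $z$ with $\psi(z)\in[\ell^{-2},\ell^2]$,
$$z\sim\sqrt{2\ell},\qquad-(\log\psi)'(z)\sim\sqrt{2\ell}.\tag{14}$$
In particular, if $\psi(z)\in[1/\ell,C_1\ell]$, then shifting $z$ by $O(1/\ell)$ multiplies $\psi(z)$ by $1+o(1)$.

Finally, let $Q_t=\prod_{b\ne1,a}\Phi(z_{t,b})$, and call round $t$ *quiet* if $Q_t\ge1/2$.

**Step 1: the propensity is determined by $z_t$, up to constants, in quiet rounds.** Let $\zeta$ be the first $t\ge\sqrt n$ at which
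$$\sum_{s=1}^{t-1}(1-\pi_{s,1})>t^{0.6}\qquad\text{or}\qquad|M_{t,1}|>t^{0.6}.$$
By Theorem 1, Markov's inequality and Doob's inequality, $\mathbb P(\zeta\in I_j)\le CK\sqrt{j+1}\,n_j^{-0.1}$. Summing over $n_{j+1}>\sqrt n$ and using $K\le T^{0.01}$ gives
$$\mathbb P(\zeta<\infty)\le n^{-0.03}.\tag{15}$$

Let $\sqrt n\le t<\zeta$. Then $W_{t,1}\ge t/2$, and Cauchy–Schwarz gives $W_{t,b}\le2t^{0.8}$ for $b\ne1$. Consequently $|\theta_{t,1}-\mu_1|\le4t^{-0.4}$ with conditional probability at least $1-n^{-3}$. A distance of $4t^{-0.4}$ is at most $\eta_t:=8t^{-0.1}/\kappa$ standard deviations of $\theta_{t,b}$. The draws are conditionally independent, so
$$(1-n^{-3})\,Q_t\,\bar\Phi(z_t+\eta_t)\le\pi_{t,a}\le\bar\Phi(z_t-\eta_t)+n^{-3}.\tag{16}$$
In the same way, $\pi_{t,1}\le Q_t+K\eta_t+n^{-3}$. This is at most $2/3$ if $t\ge n$ is not quiet. By the definition of $\zeta$,
$$\text{at most }4T^{0.6}\text{ rounds }t\in[n,T]\text{ with }t<\zeta\text{ are not quiet.}\tag{17}$$

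**Step 2: the propensity comes close to $1/n$.** Let $\tau_0$ be the first $t\in[n,An]$ with $y_t\in[1/\ell,C_1\ell]$, or $\infty$ if there is none. We show that $\mathbb P(\tau_0<\infty)=1-o(1)$.

If $n\le t<\zeta$ and $y_t<1/\ell$, then $\pi_{t,a}\le2/(n\ell)$ by (14) and (16). Hence, by (15), Doob's inequality and a union bound, the following hold together with probability $1-o(1)$:

- $\zeta=\infty$;
- $\max_{t\le2n}|M_{t,a}|\le\sqrt{n\ell}$;
- arm $a$ is not pulled in any round $t\in[n,T]$ with $y_t<1/\ell$.

Assume all three. If $\sqrt n\le t\le2n$ and $W_{t,a}\ge C_0\sqrt{n\ell}$, then $z_t\ge6\sqrt{\ell/2}$, so $\pi_{t,a}\le2n^{-3}$. Since $W_{t,a}\le t$ and its increments are at most 1,
$$W_{2n,a}\le C_0\sqrt{n\ell}+1+2n\sqrt{2n^{-3}}\le2C_0\sqrt{n\ell}.$$

Suppose that $y_t>C_1\ell$ throughout $[n,2n)$. By (16) and (17), at least $n/2$ of these rounds have $\pi_{t,a}\ge C_1\ell/(4n)$. Then $W_{2n,a}\ge\frac52C_0\sqrt{n\ell}$, a contradiction. So some $\rho\in[n,2n)$ has $y_\rho\le C_1\ell$, and it satisfies $X_{\rho,a}\le3C_0\sqrt{n\ell}$.

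If $y_\rho\ge1/\ell$, we are done. Otherwise, as long as $y_t$ stays below $1/\ell$ and $t\le An$, the arm is not pulled. By (13), $0<X_{t,a}\le4C_0\sqrt{n\ell}$ and $|z_{t+1}-z_t|=O(\sqrt\ell/n)$ during this period. The period cannot include $t=An$, since then $z_t\le\sqrt\ell$ and so $y_t>1$. When it ends, $y_t\in[1/\ell,2/\ell]$ by (14). Thus $\tau_0<\infty$.

**Step 3: the effect of one pull.** Let $L=\lceil n/\ell^2\rceil$. Let $\tau$ be a stopping time such that, when it is finite, $n\le\tau\le T-L$ and $y_\tau\in[1/\ell,C_1\ell]$. Let $s$ be the first round from $\tau$ on in which $a$ is pulled. Call round $t$ *live* if $\tau\le t\le s$ and $t<\min(\tau+L,\zeta)$. This property is $\mathcal F_t$-measurable.

For an interval $U$, set $\tau'=s+1$ if $s$ is live and quiet and $z_{s+1}\in U$. Otherwise set $\tau'=\infty$. This is a stopping time, and we claim that on $\{\tau<\infty\}$,
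$$\mathbb P(\tau'<\infty\mid\mathcal F_\tau)\ge\Big(\frac12-\mathbb P(\zeta<\infty\mid\mathcal F_\tau)\Big)_+\cdot\frac{c\,y_\tau^{3/2}}{\ell^2}\int_Ue^{-Cy_\tau(z-z_\tau)^2}\,dz.\tag{18}$$

First, every live round has $|z_t-z_\tau|\le1/\ell$. Indeed, while this holds, (14) and (16) give $\pi_{t,a}\le2y_\tau/n$. By (13), each step before the pull is then $O(\sqrt\ell/n)$, and $L$ such steps total $O(\ell^{-3/2})$. Induction proves the assertion. By (16), quiet live rounds also have $\pi_{t,a}\ge y_\tau/(4n)$.

The conditional probability that $s$ is live is at most $2y_\tau L/n\le1/2$. If $s$ is not live and $\zeta=\infty$, there are $L$ live rounds, and by (17) at least $L/2$ of them are quiet. Therefore
$$\mathbb P(s\text{ is live and quiet}\mid\mathcal F_\tau)=\mathbb E\Big[\sum_{t\text{ live, quiet}}\pi_{t,a}\,\Big|\,\mathcal F_\tau\Big]\ge\frac{y_\tau}{8\ell^2}\Big(\frac12-\mathbb P(\zeta<\infty\mid\mathcal F_\tau)\Big)_+ .$$
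At such a pull,
$$z_{s+1}=z_\tau+O(1/\ell)-\frac{r_s-m_{s,a}}{\kappa\sqrt{(s+1)\pi_{s,a}}}.$$
The $O(1/\ell)$ term does not depend on $r_s$, and $(s+1)\pi_{s,a}$ is within constant factors of $y_\tau$. So, given the past and the pull, $z_{s+1}$ is Gaussian with standard deviation of order $y_\tau^{-1/2}$ and mean $z_\tau+O(y_\tau^{-1/2})$. Its density is at least $c\sqrt{y_\tau}\,e^{-Cy_\tau(z-z_\tau)^2}$, which proves (18).

**Step 4: three pulls make arm $a$ look best.** Let $y^*=\ell/(\log\ell)^2$. Starting from $\tau_0$, apply Step 3 successively with
$$U_1=\psi^{-1}([y^*,2y^*]),\qquad U_2=\psi^{-1}([1/\ell,2/\ell]),\qquad U_3=[-2\sqrt\ell,-\sqrt\ell],$$
and call the resulting stopping times $\tau_1,\tau_2,\tau_3$. When finite, they are at most $An+3L$.

By (14), $U_1$ and $U_2$ have length at least $c/\sqrt\ell$. Also, $|\psi^{-1}(y)-\psi^{-1}(y')|\le|\log(y/y')|/\sqrt\ell$ for $y,y'\in[\ell^{-2},\ell^2]$. We bound the second factor of (18) in each application.

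1. In the first, $y_\tau(z-z_\tau)^2\le(y_\tau/\ell)(1+|\log(y_\tau/y^*)|)^2$ on $U_1$. This is $O(1)$ if $y_\tau\le y^*$, and $O((\log\log\ell)^2)$ otherwise. Since $y_\tau\ge1/\ell$, the factor is at least $p_1=\ell^{-4-o(1)}$.
2. In the second, $y_\tau\in[y^*,2y^*]$ and the exponent is $O(1)$ on $U_2$. The factor is at least $p_2=\ell^{-1-o(1)}$.
3. In the third, $y_\tau\in[1/\ell,2/\ell]$ and the exponent is $O(1)$ on $U_3$. The factor is at least $p_3=c\ell^{-3}$.

Taking expectations in (18) and using (15),
$$\mathbb P(\tau_k<\infty)\ge p_k\big(\tfrac12\mathbb P(\tau_{k-1}<\infty)-n^{-0.03}\big),\qquad k=1,2,3.$$
It follows that $\mathbb P(\tau_3<\infty)\ge\ell^{-8-o(1)}$.

**Step 5: the error takes many pulls to undo.** Let $h=\lfloor\kappa\sqrt{n\ell}/2\rfloor$, so that $An+3L+h\le T$. On $\{\tau_3<\infty\}$, Doob's inequality shows that
$$|M_{t,b}-M_{\tau_3,b}|\le n^{0.3}\quad\text{for all }b\text{ and all }\tau_3\le t<\tau_3+h$$
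with conditional probability at least $1-Kvh/n^{0.6}\ge1/2$. Suppose that this holds and that $\zeta=\infty$. In these $h$ rounds,
$$X_{t,a}\le-\kappa\sqrt{n\ell}+h+n^{0.3}\le0.$$

Round $s=\tau_3-1$ is quiet, and no arm $b\ne1,a$ is pulled in it. Thus $X_{t,b}\ge X_{s,b}-1-n^{0.3}$, which gives $z_{t,b}\ge z_{s,b}\sqrt{s/t}-Cn^{-0.2}$. Both $\Phi'(x)$ and $|x\Phi'(x)|$ are at most 1, so
$$\Phi(z_{t,b})\ge\Phi(z_{s,b})-h/n-Cn^{-0.2}.$$
Hence $Q_t\ge Q_s-CKn^{-0.2}\ge1/2-o(1)$. By (16), $\pi_{t,a}\ge1/5$ in all $h$ rounds. We conclude that
$$\Delta_a\,\mathbb E\sum_{t=1}^T\pi_{t,a}\ge\frac{\delta h}5\Big(\frac12\ell^{-8-o(1)}-n^{-0.03}\Big)=\frac{\sqrt T}{(\log T)^{7.5+o(1)}}.\qquad∎$$

### A.4 Proof of Theorem 3

Constants may now depend on the instance, $\alpha$ and $\kappa$, and $T$ is large. Let $x=\kappa\sqrt{8\log\log T/(1-\alpha)}$ and $p=\pi_{1,1}$. Let $E\in\mathcal F_2$ be the event that
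$$r_0(1)\in[-x-1,-x],\qquad r_0(b)\in[0,1]\ \text{ for all }b\ne1,\qquad a_1=1,\qquad r_1\in[-2,-1].$$
Under the conditions on round 0,
$$2^{1-K}\,\bar\Phi\big((x+2)/\kappa\big)\le p\le e^{-x^2/(4\kappa^2)}=(\log T)^{-2/(1-\alpha)}.$$
Since $x^2=O(\log\log T)$, we have $p\ge(\log T)^{-C}$ on $E$, and $\mathbb P(E)\ge(\log T)^{-C}$.

On $E$ we have $\hat\Gamma_{1,1}\in[-3/p,-1/p]$. Therefore
$$W_{2,1}\hat\mu_{2,1}\le-p^{\alpha-1}\le-(\log T)^2,\qquad W_{2,1}\le2,\qquad V_{2,1}=1+p^{2\alpha-1}.\tag{19}$$
Also $|M_{2,1}|\le T$, while $\hat\mu_{2,b}\in[0,1]$ and $|M_{2,b}|\le2$ for $b\ne1$.

Condition on $\mathcal F_2$ and suppose that $E$ holds. It suffices to show that, with conditional probability at least $1/2$, $\pi_{t,1}\le2/3$ for all $3\le t\le T$. Indeed, this gives
$$R_T\ge\tfrac16\,\mathbb P(E)\,(T-2)\min_{b\ne1}\Delta_b.$$
We will use the bound, valid for every $b\ne1$,
$$\pi_{t,1}\le\Phi\Bigg(\frac{\hat\mu_{t,1}-\hat\mu_{t,b}}{\kappa\sqrt{\hat\sigma_{t,1}^2+\hat\sigma_{t,b}^2}}\Bigg).\tag{20}$$

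**Case $\alpha<1/2$.** Some $b\ne1$ has $\pi_{1,b}\ge1/(2K)$, and so $V_{2,b}\le1+2K$. By (19) and (20),
$$\pi_{2,1}\le\exp\Big(-\frac{p^{2\alpha-2}}{8\kappa^2(2+2K+p^{2\alpha-1})}\Big)\le e^{-c/p}\le e^{-c(\log T)^2}.$$
Thus for $3\le t\le T$ we have $V_{t,1}\ge\pi_{2,1}^{2\alpha-1}\ge T^8$, and hence $\hat\sigma_{t,1}\ge T^3$.

For every arm, $\mathbb E[|d_{t,b}|\mid\mathcal F_t]\le2+\sigma$. So $\sum_b\sum_{t=2}^T|d_{t,b}|\le T^2$ with conditional probability at least $1-C/T$. In that case $|\hat\mu_{t,b}|\le2T^2$ for all arms and all $3\le t\le T$. Then (20) gives $\pi_{t,1}\le\Phi(4/(\kappa T))\le2/3$.

**Case $\alpha>1/2$.** Now (5) bounds every conditional variance by $v$. Let $\lambda=\sqrt{8Kv}$. Applying Doob's inequality on each epoch,
$$\mathbb P\big(|M_{t,b}-M_{2,b}|>\lambda t\text{ for some }b\text{ and }t\ge2\,\big|\,\mathcal F_2\big)\le K\sum_{j\ge1}\frac{vn_{j+1}}{\lambda^2n_j^2}=\frac14.$$
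Let $\varepsilon=T^{-2/(2\alpha-1)}$, so that $\varepsilon\le\varepsilon^\alpha\le\varepsilon^{2\alpha-1}=T^{-2}$. With conditional probability at least $3/4-1/T$, both of the following hold:

- $|M_{t,b}|\le(\lambda+1)t$ for all $b\ne1$ and $t\ge2$;
- arm 1 is not pulled in any round $2\le t\le T$ with $\pi_{t,1}\le\varepsilon$.

On this event we show by induction that $\pi_{t,1}\le\varepsilon$ for $2\le t\le T$. Suppose that this holds in rounds $2,\dots,t-1$, which is vacuous for $t=2$. Arm 1 was not pulled in those rounds, so its scores there lie in $[0,1]$. By (19),
$$W_{t,1}\le3,\qquad \hat\sigma_{t,1}^2\le V_{t,1}\le3,\qquad\hat\mu_{t,1}\le-(\log T)^2/4.$$

Since $\pi^\alpha\ge\pi$, we have $\sum_{b\ne1}W_{t,b}\ge t/2$. So some $b\ne1$ has $W_{t,b}\ge t/(2K)$. Using $V_{t,b}\le t$, this arm satisfies $\hat\mu_{t,b}\ge-2K(\lambda+1)$ and $\hat\sigma_{t,b}\le2K$. Then (20) gives $\pi_{t,1}\le e^{-c(\log T)^4}\le\varepsilon$, which completes the induction. ∎

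### A.5 Proof of Proposition 1

Let arm 1 be Bernoulli with mean $3/4$, and let arm 2 always pay $1/2$. With probability $1/4$ we have $r_0(1)=0$. Consider the deterministic continuation along which arm 1 is never pulled again.

Along it, all scores of arm 1 equal $0$ and all scores of arm 2 equal $1/2$. Hence $\pi_{t,1}\le1/2$ and $W_{t,2}\ge W_{t,1}$ for $t\ge1$, and (3) gives $\hat\sigma_{t,a}^2\le1/W_{t,a}$. It follows that $\pi_{t,1}\le e^{-W_{t,1}/(16\kappa^2)}$. Since $W_{1,1}=1$ and the increments of $W_{t,1}$ are at most 1,
$$\sum_{t\ge1}\pi_{t,1}=\sum_{t\ge1}\pi_{t,1}^{1-\alpha}(W_{t+1,1}-W_{t,1})\le\int_0^\infty e^{-(1-\alpha)w/(16\kappa^2)}\,dw=\frac{16\kappa^2}{1-\alpha}.$$
Given $r_0(1)=0$, the algorithm follows this continuation forever with probability $\prod_{t\ge1}(1-\pi_{t,1})\ge e^{-32\kappa^2/(1-\alpha)}$. It then incurs regret $1/4$ in every round. ∎
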